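\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[Consistency of interaction graph estimation]{A short proof of consistency for the estimation of a neuronal interaction graph from spike trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simultaneous recordings show when neurons spike, but not which neurons act on which. Duarte, Galves, L\"ocherbach and Ost proposed an estimator of this interaction graph. Its consistency theorem, with exponential bounds for overestimation and underestimation, is also the theorem on which the data analysis of Brochini, Galves, Hodara, Ost and Pouzat rests. We give a self-contained proof of about one page. A union bound over the $n$ observation times replaces the union bound over pairs of local pasts, so the conditional Hoeffding inequality devised for the original proof is no longer needed. The error exponents improve from $n^{2\xi}$ to $n^{1/2+\xi}$, where $n^{1/2+\xi}$ is the number of repetitions the estimator requires. The spike rate functions need not be differentiable. We also correct two points in the original statement.
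\end{abstract}

\maketitle

\noindent\textbf{keywords:} interaction graph, spike train, strong consistency, memory of variable length, Hoeffding's inequality

\section{Introduction}

A basic task in the analysis of multiunit recordings is to decide, from spike trains alone, which neurons are presynaptic to a given one. Brillinger \cite{brill} approached it by modelling the spiking probability of a neuron given the past of the network. Galves and L\"ocherbach \cite{gl} later introduced a class of models in which this probability depends only on the input received since the neuron last spiked.

For this class, Duarte, Galves, L\"ocherbach and Ost \cite{dglo} proposed the following procedure. Call \emph{local past} the activity of the other recorded neurons since the last spike of neuron $i$. A neuron $j$ is declared presynaptic to $i$ if two frequent local pasts that differ only at $j$ are followed by a spike of $i$ with noticeably different frequencies. They bounded both kinds of error and deduced strong consistency. Brochini, Galves, Hodara, Ost and Pouzat \cite{bghop} added a pruning step and applied the method to recordings from the locust. The consistency result is Theorem~1 in both papers, and the proof in \cite{dglo} is the only one we know. Subsequent work treats other estimators, based on pairs of neurons in continuous time \cite{dgnp,dgnpp} or on likelihoods with bounded memory \cite{fpsp}.

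The difficulty is that local pasts have unbounded length, so there are exponentially many candidates. In \cite{dglo} it is overcome by a conditional Hoeffding inequality, whose bound carries as a factor the probability that the local past occurs at all. That inequality is proved by a recursion that tracks the first occurrence. It is then summed over pairs of local pasts with the help of two counting bounds. Underestimation requires a further deviation inequality, taken from Csisz\'ar and Talata \cite{ct}.

Our proof uses instead the following $n$ rules for selecting times, one for each $s\le n$: \emph{look at the local past at time $s$, and from then on select every time at which it is seen}. These rules never look into the future, so the ordinary Hoeffding argument applies to each. Every empirical probability computed by the estimator is the spike frequency along one of them. A union bound with $n$ terms therefore controls overestimation.

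The ingredients have a history. Indexing words by a position where they occur is an idea of Morvai and Weiss \cite{mw}, who used it for stationary processes, and Oliveira \cite{oli} gave a martingale version of their approach. The exponential bound goes back to Hoeffding \cite{hoe} and Azuma \cite{azu}, and its use with a random number of terms is standard \cite{garleo,hrms}. From \cite{dglo} we keep the comparison of empirical with true probabilities and the use of local pasts of length one, counted in blocks of two time steps. Our contribution is the short argument that combines these ideas, and the sharper bounds it gives.

Section \ref{sec:model} defines the model and the estimator, and Section \ref{sec:disc} discusses the scope of the result. Appendix \ref{app} contains the theorem, its complete proof, the comparison with the original statement and an application to pruning.

\section{Statistical model selection}\label{sec:model}

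\subsection{A stochastic model for the network}

Let $I$ be a finite set of neurons. We are given real synaptic weights $W_{j\to i}$ with $W_{i\to i}=0$, spike rate functions $\varphi_i:\mathbb{R}\to[0,1]$, and leakage functions $g_j:\{0,1,\dots\}\to(0,\infty)$. The variable $X_t(i)\in\{0,1\}$ indicates a spike of neuron $i$ at time $t$. The past up to time $0$ is fixed and contains a spike of every neuron.

Write $\F_t=\sigma(X_s:s\le t)$ and $L^i_t=\max\{s\le t:X_s(i)=1\}$. For $t\ge1$, the variables $X_t(i)$, $i\in I$, are independent given $\F_{t-1}$, and
\begin{equation}\label{eq:model}
\P(X_t(i)=1\mid\F_{t-1})=\varphi_i\Big(\sum_{j\in I}W_{j\to i}\sum_{s=L^i_{t-1}+1}^{t-1}g_j(t-1-s)X_s(j)\Big),
\end{equation}
an empty sum being zero. The set to be estimated is the \emph{interaction neighborhood} $V_i=\{j:W_{j\to i}\ne0\}$.

\subsection{Statistical inference}

We observe the neurons of a set $F\subset I$ at times $1,\dots,n$, where $n\ge3$. A neuron $i\in F$ is fixed throughout. A \emph{local past} of length $\ell\ge1$ is an array $w\in\{0,1\}^{\{-\ell,\dots,-1\}\times(F\setminus\{i\})}$.

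For $t\ge 1$, let $\ell=t-1-L^i_{t-1}$. If $1\le\ell\le t-2$, the local past seen at time $t$ is
\[
H_t=\big(X_{t+h}(j):-\ell\le h\le-1,\ j\in F\setminus\{i\}\big).
\]
Otherwise $H_t$ is a dummy symbol. In either case $H_t$ is $\F_{t-1}$-measurable. For a local past $w$, put
\[
N(w)=\sum_{t=1}^n\one\{H_t=w\},\qquad
\hat p(w)=\frac1{N(w)}\sum_{t=1}^n\one\{H_t=w\}X_t(i),
\]
the latter when $N(w)>0$.

Given a cutoff $r>0$ and a threshold $\eps>0$, let $\T=\{w:N(w)\ge r\}$. The \emph{estimated neighborhood} $\hat V_n$ consists of those $j\in F\setminus\{i\}$ for which there are $v,w\in\T$, of equal length and agreeing outside neuron $j$, such that
\[
|\hat p(v)-\hat p(w)|>\eps .
\]
The estimator $\hat V^{(\eps)}_{(i,n)}$ of \cite{bghop,dglo} is the case $r=n^{1/2+\xi}$ with $0<\xi<1/2$.

\subsection{Iterative pruning procedure}\label{sec:prune}

In a small sample, $\T$ may contain no pair with which to test a given neuron. The remedy proposed in \cite{bghop} is to discard from $F$ a neuron other than $i$ that lies outside the current estimate, recompute the estimate, and repeat. We allow any rule, possibly depending on the data, for choosing that neuron and for stopping.

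\section{Discussion}\label{sec:disc}

The proof below uses two properties of the model. The local past determines the spiking probability of $i$, and every configuration of $F$ has conditional probability bounded away from zero. No stationarity or mixing is involved. The proof therefore applies without change to the countable networks of \cite{dglo}, with $F$ finite.

The original bounds have exponents proportional to $r^2/n$, so they are useful only for cutoffs larger than $\sqrt n$. Ours are proportional to $r$. Consequently any cutoff with $r_n/\log n\to\infty$ and $r_n/n\to0$ gives a consistent estimator for suitable thresholds. This may be of practical interest, since the inconclusive connections reported in \cite{bghop} arise when too few local pasts reach the cutoff.

Like the original theorem, ours assumes $V_i\subset F$. The results of \cite{bghop,dglo} on partially observed neighborhoods are separate statements, which we do not revisit.

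\appendix

\section{Theoretical results}\label{app}

\subsection{Consistency of the estimation}

\begin{assumption}\label{ass}
There is $p_*>0$ such that each $\varphi_k$, $k\in I$, is strictly increasing with values in $[p_*,1-p_*]$.
\end{assumption}

Put $q=p_*^{|F|+1}$ and, for $j\in V_i$,
\[
d_j=\big|\varphi_i\big(W_{j\to i}\,g_j(0)\big)-\varphi_i(0)\big| .
\]
Strict monotonicity gives $d_j>0$.

\begin{theo}\label{thm}
Suppose that Assumption \ref{ass} holds and that $V_i\subset F$.

\noindent 1. {\bf (Overestimation).} For all $r,\eps>0$,
\[
\P(\hat V_n\not\subset V_i)\le 2n\,e^{-\eps^2r/2}.
\]
2. {\bf (Underestimation).} For all $j\in V_i$, $r>0$ and $0<\eps<d_j$,
\[
\P(j\notin\hat V_n)\le 4e^{-(d_j-\eps)^2r/2}+2^{r+1}e^{-q(n-2)/4}.
\]
3. {\bf (Strong consistency).} Take $r=r_n$ and $\eps=\eps_n$, where $r_n/n\to0$, $\eps_n\to0$ and $\eps_n^2r_n\ge5\log n$ for large $n$. Then almost surely $\hat V_n=V_i$ for all large $n$.
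\end{theo}

The only tool is the following form of Hoeffding's inequality. A \emph{selection} is a sequence $\chi=(\chi_1,\dots,\chi_n)$ of $\{0,1\}$-valued variables such that $\chi_t$ is $\F_{t-1}$-measurable. With $p_t=\P(X_t(i)=1\mid\F_{t-1})$, write
\[
N_\chi=\sum_{t=1}^n\chi_t,\qquad S_\chi=\sum_{t=1}^n\chi_t\,(X_t(i)-p_t).
\]

\begin{lemma}\label{lem}
For every selection $\chi$ and all $r,\delta>0$,
\[
\P\big(N_\chi\ge r,\ |S_\chi|\ge\delta N_\chi\big)\le2e^{-2\delta^2r}.
\]
\end{lemma}

\begin{proof}
A Bernoulli variable $Y$ of mean $p$ satisfies $\log\E e^{\lambda(Y-p)}\le\lambda^2/8$ for all real $\lambda$ \cite{hoe}: the left side and its derivative vanish at $0$, and its second derivative is a Bernoulli variance, hence at most $1/4$. Taking $\lambda=\pm4\delta$ shows that
\[
\E\Big[\exp\big\{\chi_t\big(\pm4\delta(X_t(i)-p_t)-2\delta^2\big)\big\}\,\Big|\,\F_{t-1}\Big]\le1 .
\]
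By successive conditioning, both variables $\exp\{\pm4\delta S_\chi-2\delta^2N_\chi\}$ have mean at most $1$. On the event in the statement, one of them is at least $e^{2\delta^2r}$. Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $u$ be a local past of length $\ell$. Since $V_i\subset F$, equation \eqref{eq:model} shows that on $\{H_t=u\}$ the probability $p_t$ equals
\[
p(u):=\varphi_i\Big(\sum_{j\in V_i}W_{j\to i}\sum_{h=1}^{\ell}g_j(h-1)\,u_{-h}(j)\Big).
\]
Hence, at any outcome where $u\in\T$ and a selection $\chi$ picks exactly the times $t$ with $H_t=u$,
\begin{equation}\label{eq:sel}
N_\chi=N(u)\ge r,\qquad S_\chi/N_\chi=\hat p(u)-p(u).
\end{equation}

\emph{Item 1.} For each fixed $s\in\{1,\dots,n\}$, define
\[
\chi^s_t=\one\{t\ge s,\ H_t=H_s\}.
\]
This is a selection, because $H_s$ and $H_t$ are $\F_{t-1}$-measurable when $s\le t$.

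Consider an outcome at which some $j\notin V_i$ belongs to $\hat V_n$, and let $v,w\in\T$ be a pair witnessing this. They agree on $V_i$, so $p(v)=p(w)$. As $|\hat p(v)-\hat p(w)|>\eps$, some $u\in\{v,w\}$ has $|\hat p(u)-p(u)|>\eps/2$. If $s$ is the first time with $H_s=u$, then $\chi^s$ picks exactly the occurrences of $u$. By \eqref{eq:sel},
\[
\{\hat V_n\not\subset V_i\}\subset\bigcup_{s=1}^n\Big\{N_{\chi^s}\ge r,\ |S_{\chi^s}|\ge\frac\eps2N_{\chi^s}\Big\}.
\]
Lemma \ref{lem} bounds the probability of each of these $n$ events by $2e^{-\eps^2r/2}$.

\emph{Item 2.} Fix a local past $u$ of length one. Lemma \ref{lem} with $\chi_t=\one\{H_t=u\}$ and \eqref{eq:sel} give
\begin{equation}\label{eq:dev}
\P\big(u\in\T,\ |\hat p(u)-p(u)|\ge\delta\big)\le2e^{-2\delta^2r}.
\end{equation}
For $1\le k\le(n-1)/2$, the event $A_k=\{H_{2k+1}=u\}\in\F_{2k}$ prescribes just $|F|+1$ values, namely $X_{2k-1}(i)$ and the configuration of $F$ at time $2k$. Thus $\P(A_k\mid\F_{2k-2})\ge q$, and $\E[2^{-\one_{A_k}}\mid\F_{2k-2}]\le1-q/2\le e^{-q/2}$. There are at least $(n-2)/2$ such indices $k$, and $N(u)\ge\sum_k\one_{A_k}$. Markov's inequality gives
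\begin{equation}\label{eq:count}
\P(u\notin\T)\le2^r\,\E\,2^{-N(u)}\le2^re^{-q(n-2)/4}.
\end{equation}

Let $v$ be the local past of length one with no spike, and $w$ the one in which only $j$ spikes. Then $|p(v)-p(w)|=d_j$. If $j\notin\hat V_n$, either one of $v,w$ is outside $\T$, or both are in $\T$ and $|\hat p(v)-\hat p(w)|\le\eps$. In the second case some $u\in\{v,w\}$ has $|\hat p(u)-p(u)|\ge\delta:=(d_j-\eps)/2$. Adding \eqref{eq:dev} and \eqref{eq:count} over $u\in\{v,w\}$ proves item 2.

\emph{Item 3.} For large $n$ we have $d_j-\eps_n\ge\eps_n$ for all $j\in V_i$, and $2^{r_n+1}e^{-q(n-2)/4}\le e^{-qn/5}$. Items 1 and 2 then give
\[
\P(\hat V_n\ne V_i)\le(2n+4|V_i|)\,n^{-5/2}+|V_i|\,e^{-qn/5}.
\]
This is summable, and the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Comparison with the original statement}

Theorem 1 of \cite{bghop,dglo} takes $r=n^{1/2+\xi}$ and assumes in addition that the rate functions are $C^1$. It involves the constant
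\[
m_i=\inf_{x\in K_i}\varphi_i'(x)\;\min_{j\in V_i}|W_{j\to i}|\,g_j(0),
\]
where the endpoints of the interval $K_i$ are the sum of the negative and the sum of the positive numbers among the $W_{j\to i}\,g_j(0)$. Its bounds are
\begin{align*}
\P(j\in\hat V_n)&\le4n^{3/2-\xi}e^{-\eps^2n^{2\xi}/2}&&(j\notin V_i,\ \eps>0),\\
\P(j\notin\hat V_n)&\le4e^{-(m_i-\eps)^2n^{2\xi}/2}+e^{-O(n^{1/2+\xi})}&&(j\in V_i,\ 0<\eps<m_i).
\end{align*}
The last term stands for a quantity at most $\exp\{-cn^{1/2+\xi}\}$ for some $c>0$ and all large $n$. Strong consistency is asserted for thresholds $\eps_n$ of order $n^{-\xi/2}$.

All three conclusions follow from Theorem \ref{thm}. For the first, $2n\le4n^{3/2-\xi}$ and $r\ge n^{2\xi}$. For the second, $K_i$ contains $0$ and $W_{j\to i}\,g_j(0)$, so $d_j\ge m_i$ by the mean value theorem, and our last term is eventually at most $e^{-qn/5}$. For the third, $\eps_n^2r_n$ is of order $\sqrt n$.

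Two points in the original wording need correction.

\emph{Positivity of $m_i$.} The original statement also asserts that $m_i>0$. This is immediate when $\varphi_i'>0$ on the compact interval $K_i$, but it does not follow from strict monotonicity. For $\varphi_i(x)=\frac12+\frac14\tanh(x^3)$ we have $\varphi_i'(0)=0$, hence $m_i=0$. The constants $d_j$ are always positive, so Theorem \ref{thm} proves consistency in this case too.

\emph{Size of the threshold.} The original condition is written $\eps_n=O(n^{-\xi/2})$, and we have read it as an exact order. Some lower bound is necessary. To see this, take $\eps_n=n^{-3}$ and $j\in F\setminus(V_i\cup\{i\})$, and define $v,w$ as in the proof of item 2. By \eqref{eq:dev}, \eqref{eq:count} and Borel--Cantelli, almost surely $v,w\in\T$ and $0<\hat p(v)<1$ for all large $n$. From then on, each of the infinitely many occurrences of $v$ changes $\hat p(v)$ and leaves $\hat p(w)$ unchanged. So these two fractions differ for infinitely many $n$, and when they do they differ by at least $n^{-2}$. Thus $j\in\hat V_n$ infinitely often.

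\subsection{Pruning procedure}

Assume $V_i\ne\emptyset$ and let $d=\min_{j\in V_i}d_j$.

\begin{proposition}
Under the hypotheses of Theorem \ref{thm}, let $0<\eps<d$. The probability that the estimate differs from $V_i$ at some stage of the procedure of Section \ref{sec:prune} is at most
\[
2^{|F|}\Big(2ne^{-\eps^2r/2}+4|V_i|\,e^{-(d-\eps)^2r/2}+|V_i|\,2^{r+1}e^{-q(n-2)/4}\Big).
\]
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm} to each of the at most $2^{|F|}$ deterministic sets $G$ with $V_i\cup\{i\}\subset G\subset F$, noting that $p_*^{|G|+1}\ge q$. Outside an event whose probability obeys the stated bound, the estimate computed from every such $G$ equals $V_i$. A pruning step from such a set then discards a neuron outside $V_i\cup\{i\}$, and so leads to another such set. The result follows by induction, starting from $G=F$.
\end{proof}

For fixed $\eps$ and $r=n^{1/2+\xi}$, this bound is at most $\exp\{-cn^{1/2+\xi}\}$ for some $c>0$ and all large $n$. The bounds in Proposition~3 of \cite{bghop} have exponents of order $n^{2\xi}$.

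\end{document}
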